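# Convex and Difference-of-Convex Regression with Subquadratically Many Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard programs that fit a convex function, or a difference of convex (DC) functions, to $n$ points impose a linear constraint for every pair of points. We show that these $n^2$ constraints can be replaced *exactly* by far fewer, using auxiliary variables. In the plane, $n^{1+o(1)}$ constraints suffice for grids and for samples from any bounded density, recorded to finite precision. This is optimal up to the $o(1)$. In every fixed dimension $d$, $\tilde O(n^{2-1/d})$ constraints suffice for such designs. The new programs have the same feasible values and subgradients as the old ones, and so return the same estimators. We also prove unconditional lower bounds for $d\ge3$: some designs require $\Omega(n^2)$ constraints, and some evenly distributed designs require $\Omega(n^{2-2/d})$.

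## 1. Introduction

Let $X=\{x_1,\dots,x_n\}\subset[0,1)^d$ be distinct covariates, with responses $y_i$. Convex regression minimises a loss over values $z_i$ and subgradients $a_i$, subject to
$$
z_j\ge \ell_i(x_j)\quad\text{for all } i,j,\qquad\text{where } \ell_i(x)=z_i+\langle a_i,x-x_i\rangle. \tag{1}
$$
The fit is then $\max_i\ell_i$. We write $\mathcal A(X)$ for the cone of solutions $(z,a)$ of (1).

Siahkamari et al. (2020) extend this method to general piecewise linear regression by fitting a DC function. Their program is
$$
\min\ \sum_i(\hat y_i-y_i)^2+\lambda L\quad\text{s.t.}\quad(\hat y+z,a)\in\mathcal A(X),\ \ (z,b)\in\mathcal A(X),\ \ \|a_i\|_1+\|b_i\|_1\le L. \tag{2}
$$
A linear program with the same constraints computes the discrepancy that calibrates $\lambda$.

The size of (1) is the main obstacle to using either method on large datasets. On the line, neighbouring points supply all the necessary constraints. In the plane this fails, and the cone of convex data on a square grid already has order $n^2$ facets (Mirebeau, 2016).

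The principal contribution of this paper is to show that $\mathcal A(X)$ is nevertheless the projection of a much smaller polyhedron. We prove three results.

1. In any fixed dimension, evenly distributed designs need only $\tilde O(n^{2-1/d})$ constraints (Theorem 1).
2. In the plane, grids and finite-precision random designs need only $n^{1+o(1)}$ constraints, variables and nonzero coefficients (Theorem 2).
3. For $d\ge3$, some assumption on the design is necessary, and the exponent of Theorem 1 cannot be lowered below $2-2/d$ (Theorem 3).

The constructions depend only on $X$. They assume nothing about the responses, the loss or the regression function.

### 1.1 Connections to Existing Methodologies

**Solvers for the full program.** The inequalities (1) go back to Afriat (1967). Operator splitting methods handle all of them at each iteration (Mazumder et al., 2019; Siahkamari et al., 2022). Constraint generation searches for those that matter for the given responses (Bertsimas and Mundru, 2021). Neither gives a smaller description of the feasible set.

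**Constraint sparsification.** The closest statistical work is by Senapati and Blanchet (2026). They retain $\tilde O(n^{2-1/(2d-1)})$ constraints, or $\tilde O(n^{2-1/(d+2)})$ for a strongly convex truth. This changes the estimator, but preserves its rate of convergence for $d>4$. Theorem 1 has a smaller exponent than either bound and leaves the estimator unchanged.

**Variational problems over convex functions.** The same obstacle arises in numerical analysis, where it has led to approximate convexity constraints (Oberman, 2013; Mérigot and Oudet, 2014) and to subcones adapted to the solution (Mirebeau, 2016). We know of no earlier exact subquadratic description for planar grids.

**Extended formulations.** Auxiliary variables can greatly shorten the description of a polyhedron (Yannakakis, 1991). The idea of sharing inequalities between distant parts of a polyhedron, and paying for their interference out of slack, comes from work on low-dimensional polytopes by Shitov (2014) and Kwan et al. (2022). Our cone has dimension of order $n$. The new ingredients are a geometric lemma that makes sharing possible for all convex functions, and a recursion that also shares the auxiliary variables. We use standard dyadic pair decompositions (cf. Callahan and Kosaraju, 1995), linearised products (McCormick, 1976) and fooling sets (Fiorini et al., 2013).

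## 2. A brief introduction to convexity constraints

A *formulation* of a set is a system of linear equations and inequalities, possibly with auxiliary variables, whose solutions project onto that set. Thus it must be *sound* (every solution projects into the set) and *complete* (every point of the set extends to a solution).

Affine functions will appear as variables, represented by their coefficients. An inequality between affine functions on a parallelepiped stands for its $2^d$ instances at the vertices. A *tangent* of a convex function at $x$ is an affine minorant that agrees with it at $x$. Implied constants depend only on $d\ge2$ unless stated otherwise.

Call a pair $(i,j)$ *essential* if no point of $X$ lies strictly between $x_i$ and $x_j$. We use two conditions on the design, with $\kappa\ge1$.

- $X$ is *$\kappa$-uniform* if every axis-parallel cube of side $n^{-1/d}$ contains at most $\kappa$ points.
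- A planar $X$ is *$\kappa$-spread* if, for every essential pair and every $w>0$, at most $\kappa(1+nw\|x_i-x_j\|)$ points lie both within $w$ of the line $x_ix_j$ and within $10\|x_i-x_j\|$ of $x_i$.

The following two facts are proved in Appx. A.

**Proposition 1.** *The regular grid is $O(1)$-uniform, and in the plane it is $O(1)$-spread. With probability $1-O(1/n)$, an i.i.d. sample from a bounded density is $O(\log n)$-uniform. With the same probability, a planar sample rounded down to $B\ge2\log_2n$ bits per coordinate has distinct points and is $O(\log n)$-spread. Here the constants also depend on the density bound.*

Write points as $(t,u)\in\mathbb R\times\mathbb R^{d-1}$, and define the *left* and *right* boxes
$$
Q^-=[-4,-1]\times[-1,1]^{d-1},\qquad Q^+=[1,4]\times[-1,1]^{d-1}.
$$
A *block* of side $\rho$ is an ordered pair of half-open dyadic cubes of side $\rho$ whose integer indices are at $\ell_\infty$ distance 2 or 3. Choose an axis attaining this distance, directed from the first cube to the second, and centre the block. Multiply that coordinate by $2/\rho$ and the others by $1/(2\rho)$. This maps the cubes into $Q^-$ and $Q^+$. We always treat a block in these coordinates, which is harmless because (1) is affinely invariant.

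**Proposition 2.** *The constraints (1) for essential pairs imply all the others. Every ordered pair of distinct points belongs to a block.*

## 3. Algorithms

We first describe the idea. Cover a block by thin tubes running from left to right. If a convex function bends appreciably along a tube, then one intermediate affine function certifies all of that tube's constraints. This costs a number of inequalities linear in the number of its points.

The difficult tubes are those along which the function is nearly affine. Among suitably chosen tubes through a common centre, at most one can be difficult. We therefore *add* their pairwise constraints together. The other tubes have enough slack to absorb the resulting interference.

### 3.1 Tubes and fans

Fix an integer $R\ge1$ and a number $A\ge1$, and put $M=\lceil10^5dA\rceil$. A *tube* is a pair $T=(c,\theta)$ with *centre* $c$ and *slope* $\theta$ in $[-1,1]^{d-1}\cap\frac1{4R}\mathbb Z^{d-1}$. Set
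$$
N_T(t,u)=\big(t,\;R(u-c-\theta t)\big),\qquad Q_T^\pm=N_T^{-1}(Q^\pm).
$$
A point *lies in* $T$ if it belongs to $Q_T^-\cup Q_T^+$.

The line through $x\in Q^-$ and $x'\in Q^+$ has intercept and slope in $[-1,1]^{d-1}$. Rounding these to the nearest grid values, with a fixed rule for ties, gives a tube $T(x,x')$. Its map $N_T$ sends the part of the line with $|t|\le4$ into $\{\|u\|_\infty\le5/8\}$. In particular, $x$ and $x'$ lie in this tube.

A *fan* with axis $\nu\in[d-1]$ is a maximal set of tubes with a common centre whose slopes differ by integer multiples of $\frac M{4R}e_\nu$. Each tube belongs to one fan per axis. There are $O(R^{2d-2})$ tubes and $O(MR^{2d-3})$ fans.

Now let $\phi:\mathbb R^d\to\mathbb R$ be convex. For each centre $c$, choose a tangent $\ell^c$ at $(0,c)$ and define
$$
g=\phi-\ell^c\ge0,\qquad \gamma=\max_{\nu,\pm}\,g(0,\,c\pm 2d\,e_\nu/R),\qquad \eta^c=312\gamma .
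$$
Let $\nu(c)$ attain the maximum. A tube $T$ with centre $c$ is *$\Gamma$-flat* if $g\le\Gamma\gamma$ at both points $N_T^{-1}(\pm\frac12,0)$. It is *selected* if $\gamma>0$ and it is 6-flat.

**Lemma 1.** *Let $F$ be a fan with centre $c$ and axis $\nu(c)$. Put $\mu=A\eta^c$ if $F$ contains a selected tube, and $\mu=0$ otherwise. Let $T\in F$, and let $h$ be any tangent of $g$ at a point of $Q_T^-$.*

*(a) Either $h\le-\eta^c$ throughout $Q_T^+$, or $-8\eta^c\le h\le\eta^c$ throughout $Q_T^+$.*

*(b) $F$ contains at most one selected tube.*

*(c) If $T$ is not selected, there is a constant $\tau_T\in[0,\eta^c+\mu]$, independent of $h$, such that $h+\mu\le\tau_T\le g$ on $Q_T^+$.*

*Proof.* Work in the coordinates given by $N_T$. Then $g(0,0)=0$, and convexity gives $g\le\gamma$ on the cross-section $S=\{0\}\times[-2,2]^{d-1}$. Let $h$ touch $g$ at $x=(t,u)\in Q^-$.

(a) Take $x'\in[0,5]\times[-2,2]^{d-1}$. The segment from $x$ to $x'$ meets $S$ at $(1-\alpha)x+\alpha x'$, where $\alpha\ge1/6$. Since $h(x)\ge0$ and $h\le\gamma$ on $S$, we obtain
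$$
h(x')\le6\gamma. \tag{3}
$$
Thus $f=6\gamma-h$ is affine and nonnegative on this larger box. The box $Q^+$ lies in its concentric $3/5$-dilate, so $\max_{Q^+}f\le4\min_{Q^+}f$. If $h>-\eta^c$ somewhere on $Q^+$, then $\min_{Q^+}f\le2\eta^c$, and hence $h\ge-8\eta^c$ on $Q^+$. The upper bound is (3).

(b) Suppose $\gamma>0$, and put $\Gamma_1=6+1248A$. We show that $F$ contains at most one $\Gamma_1$-flat tube. If $T$ and another tube were both $\Gamma_1$-flat, then $g\le\Gamma_1\gamma$ would hold at $\pm(\frac12,0)$ and $\pm(\frac12,\frac j8e_{\nu(c)})$, for some $|j|\ge M$. It would then hold at the midpoints $(0,\pm\frac j{16}e_{\nu(c)})$. Since $g(0,0)=0$, this gives the contradiction
$$
\gamma=\max_\pm g(0,\pm2d\,e_{\nu(c)})\le\frac{32d}{M}\,\Gamma_1\gamma<\gamma.
$$

(c) If $\gamma=0$, take $\tau_T=0$ and use (3). Otherwise put $\Gamma=6+4\mu/\gamma\in\{6,\Gamma_1\}$. By the proof of (b), $T$ is not $\Gamma$-flat.

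Suppose first that $g(\frac12,0)>\Gamma\gamma$. For every $x'\in Q^+$, the point $(\frac12,0)$ lies between $x'$ and a point of $S$. Hence $g>\Gamma\gamma$ on $Q^+$. By (3), we may take $\tau_T=6\gamma+\mu$.

Otherwise $g(-\frac12,0)>\Gamma\gamma$, and the same argument gives $h(x)=g(x)>\Gamma\gamma$. For $x'=(t',u')\in Q^+$, let $x''$ be the point where the segment $xx'$ meets $S$. Then
$$
h(x')=h(x'')-\frac{t'}{|t|}\big(h(x)-h(x'')\big)\le\gamma-\frac{(\Gamma-1)\gamma}4\le-\mu,
$$
so we may take $\tau_T=0$. ∎

Define $\operatorname{clip}(h)$ to be the constant $-\eta^c$ in the first case of (a), and $h$ otherwise. On $Q_T^+$ we then have
$$
\max(h,-8\eta^c)\le\operatorname{clip}(h)\le\min(g,\eta^c). \tag{4}
$$

### 3.2 Sharing constraints within a fan

**Theorem 1.** *If $X$ is $\kappa$-uniform, then $\mathcal A(X)$ has an explicit formulation with $O(\kappa^2n^{2-1/d})$ constraints and variables.*

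*Proof.* Keep the original constraints for blocks of side $\rho<n^{-1/d}$. There are $O(\kappa n)$ of them.

For every other block, take $R=\lceil\rho n^{1/d}\rceil$ and $A=9$. In the original coordinates a tube is covered by $O(R)$ cubes of side $n^{-1/d}$. It therefore contains at most $m=O(\kappa R)$ points of the block. Number its left points and its right points arbitrarily.

For each tube $T$, introduce an affine function $\ell_T$. For each fan $F\ni T$, introduce:

- a scalar $\eta_{TF}\ge0$;
- an affine function $h_{TFi}$ for each left point $x_i$ in $T$;
- a scalar $z_{TFj}$ for each right point $x_j$ in $T$.

Write
$$
\mu_T=A\sum_{F\ni T}\ \sum_{T'\in F\setminus\{T\}}\eta_{T'F},\qquad s_{TF}(p,q)=z_{TFj}-h_{TFi}(x_j),
$$
where $x_i$ and $x_j$ are the $p$th left and $q$th right points of $T$. If either does not exist, put $s_{TF}(p,q)=0$. Impose
$$
\begin{aligned}
&|z_{TFj}|\le\eta_{TF},\qquad |h_{TFi}|\le8\eta_{TF}\ \text{ on }Q_T^+, &&\text{(i)}\\
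&\ell_i+\mu_T\le\ell_T+\textstyle\sum_{F\ni T}h_{TFi}\ \text{ on }Q_T^+, &&\text{(ii)}\\
&z_j\ge\ell_T(x_j)+\textstyle\sum_{F\ni T}z_{TFj}, &&\text{(iii)}\\
&\textstyle\sum_{T\in F}s_{TF}(p,q)\ge0\quad\text{for all }F\text{ and }p,q\in[m]. &&\text{(iv)}
\end{aligned}
$$

*Soundness.* Given a pair in the block, let $T=T(x_i,x_j)$, and let $p,q$ be the numbers of its points in $T$. By (i), every $s_{T'F}(p,q)$ is at most $9\eta_{T'F}$. Hence (iv) gives $\sum_{F\ni T}s_{TF}(p,q)\ge-\mu_T$. By (ii) and (iii),
$$
z_j-\ell_i(x_j)\ge\mu_T+\sum_{F\ni T}s_{TF}(p,q)\ge0 .
$$

*Completeness.* Given $(z,a)\in\mathcal A(X)$, apply Lemma 1 to $\phi=\max_i\ell_i$. For a selected tube $T$ and its fan $F$ with axis $\nu(c)$, set
$$
\ell_T=\ell^c,\qquad\eta_{TF}=\eta^c,\qquad h_{TFi}=\operatorname{clip}(\ell_i-\ell^c),\qquad z_{TFj}=\min(g(x_j),\eta^c).
$$
For the other tubes set $\ell_T=\ell^c+\tau_T$. Set all remaining variables to zero.

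A selected tube has $\mu_T=0$ by Lemma 1(b), so it satisfies (i)–(iii) by (4). Any other tube has $\mu_T=\mu$ and satisfies them by Lemma 1(c). Every term in (iv) is nonnegative, again by (4).

*Size.* A block uses $O(R^{2d-2}m+R^{2d-3}m^2)=O(\kappa^2R^{2d-1})$ constraints and variables. The $O(\rho^{-d})$ blocks of side $\rho$ therefore use $O(\kappa^2\rho^{d-1}n^{2-1/d})$. Summing over dyadic $\rho$ gives the claim. ∎

### 3.3 Almost linear size in the plane

**Theorem 2.** *Let $X\subset[0,1)^2$ be $\kappa$-spread, with coordinates in $2^{-B}\mathbb Z$, where $2\le B\le n$. Then $\mathcal A(X)$ has a formulation with at most*
$$
\kappa^2\,n\,\exp\!\Big(O\big((\log n)^{2/3}(\log B)^{1/3}\big)\Big)
$$
*constraints, variables and nonzero coefficients. This is $n^{1+o(1)}$ whenever $\kappa,B\le n^{o(1)}$.*

The proof applies the construction recursively in place of (iv). The difficulty is that different tubes in a fan contain different point configurations, while they must share one recursive system. We therefore pass the *bits of the points* to that system as variables.

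A fractional solution can corrupt these bits, and selecting the points of a thinner tube amplifies the corruption by roughly $R$. Convexity makes the scale $\eta^c$ fall by roughly $R$ at each level, which cancels this amplification. The full proof is in Appx. B.

### 3.4 Computational Complexity

**Training.** Substituting either formulation twice into (2) gives an equivalent program, with $O(n)$ further constraints for the norms. The same holds for other losses, for the discrepancy program and for Lipschitz convex regression. The set of optimal solutions in the original variables is unchanged, so every statistical guarantee carries over.

**Construction.** The formulation of Theorem 1 is deterministic. For $B$-bit coordinates, a variant has only $O(\kappa^2Bn^{2-1/d})$ nonzero coefficients (Appx. B.1). The construction for Theorem 2 is randomised and takes polynomial time. It is always complete, and it is sound with probability at least $1-1/n$.

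## 4. Analysis

We now turn to lower bounds. These count only inequalities, and allow any number of equations and auxiliary variables.

A set with a formulation using $s$ inequalities has dimension at most $s$ modulo its lineality space. If $X$ spans the plane, then $\mathcal A(X)$ has dimension $3n$ and a three-dimensional lineality space. Hence $s\ge3n-3$, and the exponent in Theorem 2 is optimal.

For higher dimensions, let $\mathcal V(X)$ be the cone of vectors $(\phi(x_i))_i$ with $\phi$ convex. It is a projection both of $\mathcal A(X)$ and of the feasible set of (2), so a lower bound for $\mathcal V(X)$ applies to all three sets.

**Theorem 3.** *Fix $d\ge3$. For all large $n$:*

*(a) there is a design for which every formulation of $\mathcal V(X)$ has $\Omega(n^2)$ inequalities;*

*(b) there is an $O(1)$-uniform design for which every formulation of $\mathcal V(X)$ has $\Omega(n^{2-2/d})$ inequalities.*

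We use the standard fooling set bound.

**Lemma 2.** *Let $f_1,\dots,f_N$ be linear forms that are nonnegative on a cone, and let $v_1,\dots,v_N$ be points of the cone. Suppose that $f_r(v_r)>0$ for all $r$, and $f_r(v_s)f_s(v_r)=0$ for $r\ne s$. Then every formulation of the cone has at least $N$ inequalities.*

*Proof.* Lift each $v_r$ to a solution $\tilde v_r$. The solutions with $f_r=0$ form a nonempty face that omits $\tilde v_r$. So some inequality is tight on this face and strict at $\tilde v_r$. If the same inequality served both $r$ and $s$, then $f_r(v_s)$ and $f_s(v_r)$ would both be positive. ∎

*Proof of Theorem 3.* Write points as $(w,u)\in\mathbb R^2\times\mathbb R^{d-2}$, and let $u^{(1)}$ be the first coordinate of $u$. Fix a simplex with vertices $s_1,\dots,s_{d-1}$ containing $[-2,2]^{d-2}$. Take the following points:

- $J_j=(0,u_j)$ for $j\in[m]$, where $u_j\in[-1,1]^{d-2}$ and $u_1^{(1)}<\dots<u_m^{(1)}$;
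- $C_i=(w_i,v_i)\in[1,2]^2\times[-1,1]^{d-2}$ for $i\in[m']$, where $m'\ge2$ and the directions $\hat w_i=w_i/\|w_i\|$ are distinct;
- $C_{ik}=(2w_i,v_i+s_k)$ for $i\in[m']$ and $k\in[d-1]$.

Write $v_i-u_j$ as a convex combination $\sum_k\alpha_{ijk}s_k$. Then $J_j+\sum_k\alpha_{ijk}C_{ik}=2C_i$. Therefore every convex $\phi$ satisfies
$$
f_{ij}(\phi):=\phi(J_j)+\sum_k\alpha_{ijk}\phi(C_{ik})-2\phi(C_i)\ge0 .
$$
If $\phi$ agrees with an affine function $h$ at $C_i$ and at all the $C_{ik}$, then $f_{ij}(\phi)=\phi(J_j)-h(J_j)$.

Choose $\tau_j\in(u_j^{(1)},u_{j+1}^{(1)})$, where $u_{m+1}^{(1)}=\infty$. Define
$$
\phi_{ij}(w,u)=\max_{i'\in[m']}\Big\{H\langle\hat w_{i'},w\rangle+\mathbf 1\{i'=i\}\,(u^{(1)}-\tau_j)\Big\}.
$$
For large $H$, the $i'$th piece attains the maximum at $C_{i'}$ and at every $C_{i'k}$. Also $\phi_{ij}(0,u)=(u^{(1)}-\tau_j)_+$. Hence
$$
f_{i'j'}(\phi_{ij})=\begin{cases}(\tau_j-u_{j'}^{(1)})_+,& i'=i,\\[2pt] (u_{j'}^{(1)}-\tau_j)_+,& i'\ne i.\end{cases}
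$$
In the first case this is positive exactly when $j'\le j$. In the second it is positive exactly when $j'>j$. Thus $f_{i'j'}(\phi_{ij})$ and $f_{ij}(\phi_{i'j'})$ are both positive if and only if $(i,j)=(i',j')$. By Lemma 2, these $m+dm'$ points require $mm'$ inequalities. Rescaling into the unit cube and adding further points preserve this bound.

For (a), take $m$ and $m'$ proportional to $n$. For (b), take the $u_j$ and the $C_i$ to be small generic perturbations of grids with mesh a large constant times $n^{-1/d}$. Then $m\asymp n^{1-2/d}$ and $m'\asymp n$. Each family $\{C_{ik}\}_i$ is the image of $\{C_i\}$ under a fixed affine bijection. So the design, padded to $n$ points from a further grid, is $O(1)$-uniform. ∎

**On suboptimality.** For $d\ge3$, the optimal exponent over $O(1)$-uniform designs lies between $2-2/d$ and $2-1/d$. We have not closed this gap, and our hard designs are not random samples.

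## 5. Discussion

On evenly distributed designs, the quadratic size of convex and DC regression can be avoided without changing the estimator. In the plane, the size falls to almost linear for grids and finite-precision random samples.

**Wider context.** The results apply to any optimisation problem over the values and subgradients of a convex function on such a design, including discretised variational problems. An arbitrary planar design can also be rounded to a grid of mesh about $n^{-1/2}$, where Theorem 2 applies. This changes the values of an $L$-Lipschitz function by $O(Ln^{-1/2})$. We leave open whether *every* planar design has an exact formulation of almost linear size. Our constants are large, and we make no claim of practical speed-ups.

## Appendix A. Proofs Omitted from §2

*Proof of Proposition 1.* Uniformity of the grid is immediate. The region in the spread condition lies in a rectangle of area $40w\|x_i-x_j\|$. If the grid points in the region are collinear, they are spaced $\|x_i-x_j\|$ apart because the pair is essential, so there are at most 21. Otherwise Pick's theorem bounds their number by $2+80nw\|x_i-x_j\|$.

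For a sample from a law $P_X$, we use the relative VC inequality (Anthony and Shawe-Taylor, 1993). With probability at least $1-1/n$, every set $S$ in a class of bounded VC dimension contains at most $2nP_X(S)+O(\log n)$ sample points. Apply this to cubes, and to rectangles of all orientations.

In the plane we may assume $w\le2$. Rounding moves each point by at most $2n^{-2}$, and enlarging the rectangle accordingly adds area $O(n^{-2})$. Finally, two rounded points coincide with probability $O(n^24^{-B})=O(n^{-2})$. ∎

*Proof of Proposition 2.* Induct on $\|x_i-x_j\|$, and let $x_k$ lie strictly between $x_i$ and $x_j$. By induction, $\ell_k-\ell_i$ is nonpositive at $x_i$ and nonnegative at $x_k$. It is therefore nonnegative at $x_j$, and $z_j\ge\ell_k(x_j)\ge\ell_i(x_j)$.

For the second claim, take the largest dyadic side at which the cube indices of the two points are at distance at least 2. Their parents' indices are at distance at most 1, so the distance is at most 3. ∎

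## Appendix B. Proof of Theorem 2

### B.1 Point configurations as variables

This subsection holds in every dimension. In block coordinates, $B$-bit points have $t\in2^{-B}\mathbb Z$ and $u\in2^{-B-2}\mathbb Z^{d-1}$. Every $N_T$ preserves this property.

A *layout* of width $m$ has $m$ left registers and $m$ right registers. Each register is either empty or holds such a point, from $Q^-$ or $Q^+$ respectively. Throughout, $p$ indexes left registers and $q$ indexes right registers, and $x_p,x_q$ denote their points.

We identify a layout with a bit string $\omega$. For each register, it lists an occupancy bit and the binary expansion of the offset from the lowest corner $x^0$ of the box. Thus
$$
x_q=x^0+\sum_s\omega_sv_s,
$$
where $s$ runs over the coordinate bits of register $q$, and the fixed vectors $v_s$ satisfy $\sum_s\|v_s\|_1\le4d$. Empty registers have offset zero.

Our subsystems take two kinds of input variables:

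- *data*, consisting of affine functions $h_p$ and scalars $z_q$;
- nonnegative variables $\beta_s^0,\beta_s^1$ for each bit position $s$.

We say that $\beta$ *encodes $\omega$ at scale $\eta$* if $\beta_s^\sigma=\eta\,\mathbf 1\{\omega_s=\sigma\}$. For general $\beta$, define the *defect*
$$
D(\omega)=\max_s\beta_s^{1-\omega_s}.
$$
All our constraints are homogeneous, so the zero input is always feasible.

**Lemma 3.** *(a) For a formula $\Psi$ in the bits, over AND, OR and NOT, with $N$ leaves, there is a system of size $O(N)$ with an output $[\Psi]\ge0$ such that:*

- *every solution has $[\Psi]\le N\,D(\omega)$ whenever $\Psi(\omega)$ is false;*
- *if $\beta$ encodes $\omega$ at scale $\eta$, some solution has $[\Psi]=\eta\,\Psi(\omega)$.*

*(b) For an affine variable $h$ and a register $q$, there is a system of size $O(B)$ with an output $\operatorname{ev}(h,q)$ such that:*

- *every solution has $\operatorname{ev}(h,q)\ge h(x_q)-32d\,D(\omega)$ for every layout $\omega$;*
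- *if $\beta$ encodes $\omega$ at scale $\eta$ and $\|\nabla h\|_\infty\le8\eta$, some solution has $\operatorname{ev}(h,q)=h(x_q)$.*

*Proof.* (a) Push negations to the leaves, and represent the literal "$\omega_s=\sigma$" by $\beta_s^\sigma$. Give each gate a nonnegative variable. Bound it above by each of its two inputs for an AND gate, and by their sum for an OR gate. Both claims follow by induction.

(b) Put $\operatorname{ev}(h,q)=h(x^0)+\sum_s\pi_s$, subject to
$$
\pi_s\ge\langle\nabla h,v_s\rangle-8\|v_s\|_1\beta_s^0,\qquad\pi_s\ge-8\|v_s\|_1\beta_s^1 .
$$
For either value of $\omega_s$, these imply $\pi_s\ge\omega_s\langle\nabla h,v_s\rangle-8\|v_s\|_1D(\omega)$. Under the stated hypotheses, $\pi_s=\omega_s\langle\nabla h,v_s\rangle$ is feasible. ∎

Let $\Sigma_0$ be the following system, of size $O(Bm^2)$:
$$
z_q\ge\operatorname{ev}(h_p,q)-9\,[\,p\text{ or }q\text{ is empty}\,]\qquad\text{for all }p,q.
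$$
By Lemma 3, it implies $z_q-h_p(x_q)\ge-(32d+18)D(\omega)$ for the occupied registers of any layout $\omega$. It is feasible if $\beta$ encodes $\omega$ at scale $\eta$, if $|z_q|\le\eta$ and $|h_p|\le8\eta$ on $Q^+$, and if $z_q\ge h_p(x_q)$ for occupied registers.

This already gives the sparse variant of Theorem 1. Let $\omega^T$ list the $N_T$-images of the points of $T$. Replace (iv) by one copy of $\Sigma_0$ per fan. Its inputs are the sums over $T\in F$ of the data of $T$, in $N_T$-coordinates, and of the encodings of $\omega^T$ at scale $\eta_{TF}$. Then $D(\omega^T)\le\sum_{T'\ne T}\eta_{T'F}$, and the same proof works with $A=32d+27$.

### B.2 The recursion

From now on $d=2$, so each tube belongs to exactly one fan. Fix integers $m\ge1$ and $R\le4^B$.

Given a layout $\omega$ of width $mR^k$ and a tube $T$, define a layout $\omega^T$ of width $mR^{k-1}$ as follows. Divide the registers on each side into consecutive groups of $R$. Replace each group by the $N_T$-image of its first point lying in $T$, or by an empty register if there is none. Write $p'=\lceil p/R\rceil$ and $q'=\lceil q/R\rceil$.

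For $k=0$, every pair $(p,q)$ of occupied registers is said to *survive*. For $k\ge1$, let $T=T(x_p,x_q)$. The pair survives if $x_p$ and $x_q$ are the first points of their groups lying in $T$, and $(p',q')$ survives in $\omega^T$.

Addition, multiplication and comparison of integers have polynomial-size formulas (Wegener, 1987). So for some $P_0=B^{O(1)}$, formulas with at most $P_0$ leaves test whether a register holds a point of $T$, and compute each bit of its $N_T$-image. By a chain of if–then–else tests, each bit of $\omega^T$ has a formula with $O(RP_0)$ leaves. Put $P=CBP_0$ for a large absolute constant $C$, and $A_k=P^{k+1}$.

Let $\Delta=\operatorname{conv}\{(\pm\frac12,0),(0,\pm4)\}$. Call an input *honest for $\omega$ at scale $\eta$* if $\beta$ encodes $\omega$ at scale $\eta$ and there is a convex $\phi:\mathbb R^2\to\mathbb R$ such that:

1. $|\phi|\le\eta/52$ on $\Delta$;
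2. every occupied right register has $z_q=\min(\phi(x_q),\eta)$;
3. for every occupied left register, $h_p$ is either a tangent of $\phi$ at $x_p$ or the constant $-\eta$;
4. all registers have $|z_q|\le\eta$, and $-8\eta\le h_p\le\eta$ on $Q^+$.

**Proposition 3.** *Suppose $R\ge64(A_K+10)$. For each $k\le K$ there is a system $\Sigma_k$ for width $mR^k$, of size at most $m^2R^{k+3}P^{(k+1)^2}$, with the following properties.*

*(a) In every solution, $z_q-h_p(x_q)\ge-A_kD(\omega)$ for every layout $\omega$ and every surviving pair.*

*(b) Every honest input extends to a solution.*

*Here size counts constraints, variables and nonzero coefficients.*

*Proof.* Honest inputs satisfy $z_q\ge h_p(x_q)$ on occupied registers, so $\Sigma_0$ has both properties. For $k\ge1$, form fans with $A=A_{k-1}+9$.

**Construction.** For each tube $T$, introduce an affine function $\ell_T$, a scalar $\eta_T\ge0$, and input variables $(h_T,z_T,\beta_T)$ of width $mR^{k-1}$. Impose
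$$
|z_{Tq'}|\le\eta_T,\qquad|h_{Tp'}|\le8\eta_T\text{ on }Q^+,\qquad0\le\beta^\sigma_{Ts}\le\min\Big(\eta_T,\ \frac{32}R\,[\omega_s^T=\sigma]\Big). \tag{5}
$$
Define $\mu_T=A\sum_{T'}\eta_{T'}$, where the sum runs over the other tubes in the fan of $T$. For each register $r$ on either side, put
$$
G_{Tr}=50\,[\,r\text{ holds no point of }T\,]+\frac{288}R\,[\,\text{an earlier register in its group holds a point of }T\,].
$$
For all $p$ and $q$, impose
$$
\begin{aligned}
h_p+\mu_T&\le\ell_T+h_{Tp'}\circ N_T+G_{Tp}\quad\text{on }Q_T^+,\\
z_q&\ge\operatorname{ev}(\ell_T,q)+z_{Tq'}-G_{Tq}.
\end{aligned} \tag{6}
$$
Finally, for each fan $F$, add one copy of $\Sigma_{k-1}$ with input $\sum_{T\in F}(h_T,z_T,\beta_T)$.

There are $O(R^2)$ tubes, each costing $O(mR^k\cdot BRP_0)$, and there are $O(RA_{k-1})$ fans. So the sizes satisfy
$$
S_k=O(mBP_0R^{k+3})+O(RP^k)\,S_{k-1},
$$
which gives the stated bound.

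**Proof of (a).** Let $(p,q)$ survive in $\omega$. Put $T=T(x_p,x_q)$, $x'=N_T(x_q)\in Q^+$ and $D=D(\omega)$. Let $F$ be the fan of $T$, and let $E=\sum_{T'\in F\setminus\{T\}}\eta_{T'}$.

By (5) and Lemma 3(a), the input to the copy for $F$ has defect at most
$$
E+\frac{32}R\,O(RP_0)\,D=E+O(P_0D)
$$
relative to $\omega^T$. By induction,
$$
\sum_{T'\in F}\big(z_{T'q'}-h_{T'p'}(x')\big)\ge-A_{k-1}\big(E+O(P_0D)\big).
$$
The terms with $T'\ne T$ total at most $9E$. Hence
$$
z_{Tq'}-h_{Tp'}(x')\ge-\mu_T-O(A_{k-1}P_0D).
$$
Since the pair survives, all formulas in $G_{Tp}$ and $G_{Tq}$ are false at $\omega$. Both quantities are therefore $O(P_0D)$. Combining (6) with Lemma 3(b) gives
$$
z_q-h_p(x_q)\ge-O(A_{k-1}P_0D)\ge-A_kD.
$$

**Proof of (b).** Apply the definitions of §3.1 to the function $\phi$ of the honest input. We first bound the new scales.

Put $\xi=\eta/52$. The set $\Delta$ contains $(0,c\pm3)$ and $(\pm\frac38,c)$. It follows that
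$$
|\ell^c(0,c)|\le\xi,\qquad|\partial_u\ell^c|\le\tfrac23\xi,\qquad|\partial_t\ell^c|\le\tfrac{16}3\xi,\qquad g(0,c\pm3)\le4\xi .
$$
Convexity then gives $\gamma\le\frac4{3R}\cdot4\xi$. On $Q^+\cup Q_T^+$ we have $|t|\le4$ and $|u-c|\le5$. Using the lower bound on $R$, we conclude that
$$
|\ell^c|\le\frac\eta2\ \text{ on }Q^+\cup Q_T^+,\qquad\eta^c\le\frac{32}R\,\eta,\qquad(A+1)\,\eta^c\le\frac\eta2 . \tag{7}
$$

We now assign the variables. For a tube that is not selected, set $\ell_T=\ell^c+\tau_T$, and set $\eta_T,h_T,z_T,\beta_T$ to zero. Then $\mu_T$ will equal the $\mu$ of Lemma 1.

For a selected tube, set $\ell_T=\ell^c$ and $\eta_T=\eta^c$, and let $\beta_T$ encode $\omega^T$ at scale $\eta^c$. Then $\mu_T=0$. If $p$ or $q$ is the first register of its group holding a point of $T$, set
$$
z_{Tq'}=\min(g(x_q),\eta^c),\qquad h_{Tp'}\circ N_T=\begin{cases}\operatorname{clip}(h_p-\ell^c)&\text{if $h_p$ is a tangent at }x_p,\\-\eta^c&\text{otherwise.}\end{cases}
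$$
Give zero data to the empty registers of $\omega^T$.

Give all the systems of Lemma 3 their exact values, which is possible since $\|\nabla\ell_T\|_\infty\le\eta$. Then (5) follows from (4) and (7). We check (6) in four cases.

- *The register holds no point of $T$.* Then $G_{Tr}\ge50\eta$. Since $Q_T^+\subset[1,4]\times[-6,6]$, condition 4 gives $|h_p|\le48\eta$ there. By (7), the other terms of the first inequality cost at most $2\eta$. The terms of the second cost at most $3\eta$.
- *It holds a point of $T$, and $T$ is not selected.* If $h_p$ is a tangent, or $z_q=\phi(x_q)$, the required inequality is Lemma 1(c). If $h_p=-\eta$, or $z_q=\eta$, it follows from (7).
- *$T$ is selected, and the register is the first of its group holding a point of $T$.* For a tangent use (4), and for $z_q=\phi(x_q)$ use the definition of $z_{Tq'}$. Otherwise use $|\ell^c|+\eta^c\le\eta$.
- *$T$ is selected, and the register holds a later point of $T$.* Then $G_{Tr}\ge288\eta/R\ge9\eta^c$. This suffices by (5), since $h_p-\ell^c\le\eta^c$ on $Q_T^+$ and $z_q\ge\ell^c(x_q)$.

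It remains to satisfy the copies of $\Sigma_{k-1}$. A fan without a selected tube receives the zero input. Any other fan receives exactly the input of its unique selected tube $T$.

That input is honest for $\omega^T$ at scale $\eta^c$, with convex function $g\circ N_T^{-1}$. Indeed, this function is nonnegative, at most $6\gamma$ at $(\pm\frac12,0)$, and at most $\gamma$ at $(0,\pm4)$. It is therefore at most $6\gamma=\eta^c/52$ on $\Delta$. Conditions 2–4 hold by construction and (4). Induction completes the proof. ∎

### B.3 Completing the proof

Choose
$$
K=\big\lceil(\log n/\log B)^{1/3}\big\rceil,\qquad R=\big\lceil n^{1/K}+64(A_K+10)\big\rceil,\qquad m=\lceil148\kappa(K+1)\rceil .
$$
We construct a formulation of size $\kappa^2nR^4B^{O(K^2)}$, which is within the bound of Theorem 2. If $R>n$, then (1) itself suffices. So assume $R\le n$. The points are distinct, so $n\le4^B$, and Proposition 3 applies.

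**Small blocks.** For blocks with $\rho<n^{-1/2}$, keep the constraints of the essential pairs. These pairs have length at most $6n^{-1/2}$. Apply the spread condition to the longest such pair at each point, with $w$ equal to its length. This shows that there are $O(\kappa n)$ of them.

**Other blocks.** Let $k\le K$ be the least nonnegative integer with $R^k\ge n\rho^2$. Give each point of the block an independent uniform address in $[mR^k]$. Place it in that register on its own side, keeping one point in case of a collision. Call the resulting layout $\omega$.

Add a copy of $\Sigma_k$ whose data are the $\ell_i$ and $z_j$ of the retained points, with zeros in the empty registers. Let its $\beta$ encode $\omega$ at a variable scale $\eta\ge0$. Repeat this independently $\lceil3\log_2n\rceil$ times.

**Completeness.** If $(z,a)\in\mathcal A(X)$, then every such input is honest with $\phi=\max_i\ell_i$, once $\eta$ is large enough. Proposition 3(b) applies.

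**Soundness.** Here $D(\omega)=0$, so Proposition 3(a) enforces (1) for every surviving pair. Fix an essential pair $(i,j)$ in the block. Its length lies between $\rho$ and $6\rho$.

This pair determines $k$ successive tubes, independently of the addresses. Let $X_r$ be the set of points of the block whose successive images lie in the first $r$ of these tubes. Each step expands vertical distances by $R$. After a step, the remaining points are within vertical distance 2 of the line through the pair. So, in the original coordinates, $X_r$ lies within $6\rho R^{-r}$ of that line; this also holds for $r=0$. The spread condition gives
$$
|X_r|\le\kappa(1+36n\rho^2R^{-r})\le37\kappa R^{k-r}\qquad(0\le r\le k).
$$

After $r$ steps there are $mR^{k-r}$ registers on each side. The pair survives unless, for some $r$, another point of $X_r$ is assigned the same register as $x_i$ or $x_j$. This has probability at most $2(K+1)\cdot37\kappa/m\le\frac12$.

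By a union bound, with probability at least $1-1/n$ every essential pair in these blocks survives in some repetition. Proposition 2 then gives all of (1).

**Size.** Since $R^k\le Rn\rho^2$, one repetition for all $O(\rho^{-2})$ blocks of side $\rho$ costs $O(m^2nR^4P^{(K+1)^2})$. There are $O(\log n)=O(B)$ scales and $O(B)$ repetitions. The total is $\kappa^2nR^4B^{O(K^2)}$, as required. ∎
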